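\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sw}{\operatorname{sw}}

\title{Tight Bounds for Disjunction and Conjunction of Switch-Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The worst-case size of a disjunction or conjunction of $k\ge 2$ switch-lists in $n$ variables, with at most $s_1,\ldots,s_k\ge 2$ switches, is determined up to an absolute constant factor. For two lists, the result needs $\Theta(\min\{2^n,\sqrt{s_1s_2}\,2^{n/2}\})$ switches in its best variable order. In addition, the families of pairs of input orders for which two switch-lists can be disjoined or conjoined in polynomial time are characterized.
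\end{abstract}

\section{Introduction}

A switch-list stores the value table of a Boolean function in compressed form. The assignments are sorted lexicographically according to some variable order, and only the first value and the positions at which the value changes, called \emph{switches}, are kept. This representation goes back to \v{C}epek and Hu\v{s}ek~\cite{CepekH17} and is a close relative of the interval representations of~\cite{SchieberGZ05}.

\v{C}epek and Chrom\'{y}~\cite{CepekC20} placed switch-lists in the knowledge compilation map of Darwiche and Marquis~\cite{DarwicheM02} and showed that they support all standard queries and many transformations in polynomial time. They left open the disjunction and conjunction of two lists with different variable orders. Mengel~\cite{Mengel22} settled this negatively: for even $n$, there are two functions in $n$ variables, with two switches each, whose disjunction has at least $2^{n/2+1}-3$ switches in every order. Exponential lower bounds for these operations have recently been given for many other languages as well~\cite{Zoo}. Mengel's example does not tell how large the blow-up of switch-lists can become, how it depends on the number and length of the inputs, or which input orders cause it.

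These three questions are answered here. Theorem~\ref{thm:main} gives, up to an absolute constant factor, the worst-case number of switches of a disjunction or conjunction of $k\ge2$ lists with at most $s_1,\ldots,s_k\ge 2$ switches, when the output order is chosen optimally. For two lists this number is
\[\Theta\big(\min\{2^n,\ \sqrt{s_1s_2}\;2^{n/2}\}\big).\]
So the bound of~\cite{Mengel22} is optimal up to a constant for inputs with a constant number of switches, and for longer inputs $2^{n/2}$ is a \emph{multiplicative} loss until the size of the truth table is reached. For $k$ lists with at most $s\ge2$ switches each, the worst case is
\[
\begin{cases}
\Theta\big(s\,2^{n(1-1/k)}\big) & \text{if } n\ge k\log(ks),\\
\Theta\big(2^n\log(ks)/n\big) & \text{if } \log(ks)\le n\le k\log(ks),\\
\Theta(2^n) & \text{if } n\le \log(ks).
\end{cases}
\]
Theorem~\ref{thm:orders} treats every pair of input orders separately. Let $d$ be the largest number such that some $d$ variables all precede $d$ others in the first order and all follow them in the second. Then the worst-case output size for these orders is $2^d$, up to a factor polynomial in the input size. Disjunction and conjunction can be done in polynomial time on a family of pairs of orders exactly if $d=O(\log n)$ on this family.

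The proofs build on several earlier ideas. Obtaining lower bounds from the last variable of the output order is the argument of~\cite{Mengel22}, and the lower bound for Theorem~\ref{thm:orders} embeds the example of that paper. The hard instances for Theorem~\ref{thm:main} are variants of the tribes function of Ben-Or and Linial~\cite{BenOrL85}. The upper bound charges each model to the first input that it satisfies. This device is taken from Rossman's proof~\cite{Rossman17} of the logarithmic bound on the average sensitivity of DNFs, a bound due to Boppana~\cite{Boppana97}.

\section{Preliminaries}

Logarithms are to base $2$, and $[k]:=\{1,\ldots,k\}$. Let $X$ be a set of $n\ge1$ variables. An \emph{order} $\pi=(y_1,\ldots,y_n)$ lists $X$ from the most to the least significant variable, and $p$ is called the \emph{position} of $y_p$. The \emph{table} of a Boolean function $f$ on $X$ with respect to $\pi$ is the sequence of values $f(a)$, where the assignments $a$ are sorted by the number $\sum_{p}a(y_p)2^{n-p}$. A \emph{switch} is an entry of the table that differs from the entry before it. The \emph{switch-list} of $f$ consists of $\pi$, the first entry and the locations of all switches. Write $\sw_\pi(f)$ for the number of switches and $\sw(f):=\min_\pi \sw_\pi(f)$. An algorithm on switch-lists runs in \emph{polynomial time} if its running time is polynomial in $n$ and the number of switches of its inputs.

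All inputs of an operation are given over the same set $X$. This is no restriction for size bounds, as appending unused variables at the end of an order does not change the number of switches. For integers $k\ge2$ and $s_1,\ldots,s_k\ge1$, the quantity of interest is
\[W(n):=\max\{\sw(f_1\lor\dots\lor f_k) \mid \sw(f_i)\le s_i \text{ for all } i\in[k]\}.\]
The parameters $k,s_1,\ldots,s_k$ are omitted from the notation. Since $f$ and $\neg f$ have the same switches in every order, De Morgan's laws show that replacing $\lor$ by $\land$ gives the same number. For the same reason, only disjunction has to be considered in the proofs.

Let $\mathcal P$ be a partition of $[k]$ into $r\ge2$ non-empty groups $G_1,\ldots,G_r$, and let $t_j:=\sum_{i\in G_j}s_i$. Define
\[M_{\mathcal P}(n):=\min\Big\{\frac{2^n}{r},\ (t_1\cdots t_r)^{1/r}\,2^{n(1-1/r)}\Big\},\qquad M(n):=\max_{\mathcal P}M_{\mathcal P}(n),\]
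where the maximum is over all partitions with at least two groups. For every $\varepsilon>0$,
\begin{equation}\label{eq:char}
\varepsilon 2^n\le M_{\mathcal P}(n)\quad\Longleftrightarrow\quad \varepsilon\le\frac1r\ \text{ and }\ n\le\sum_{j=1}^r\log\frac{t_j}{\varepsilon}.
\end{equation}

An \emph{$x$-edge} is an unordered pair of assignments that differ exactly in the variable $x$. It is \emph{cut} by $f$ if $f$ takes different values on its two ends. Let $e(f,x)$ be the number of $x$-edges cut by $f$, and let $\mu(f):=\min_{x\in X}e(f,x)$. A \emph{restriction} of $f$ is obtained by fixing some variables to constants, and is regarded as a function of the remaining variables.

\section{The Proofs}

\subsection{Switches and Cut Edges}

\begin{observation}\label{obs:basic}
Let $f$ be a function in $n$ variables and $\pi$ an order.
\begin{enumerate}
\item[(a)] Every restriction $g$ of $f$ has at most $\sw_\pi(f)$ switches in the order induced by $\pi$. In particular, $\sw(g)\le\sw(f)$.
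\item[(b)] If $x$ has position $p$ in $\pi$, then $e(f,x)\le 2^{n-p}\sw_\pi(f)$. In particular, $\mu(f)\le\sw(f)$.
\end{enumerate}
\end{observation}
\begin{proof}
For (a), the table of $g$ is a subsequence of that of $f$, and deleting entries never increases the number of switches.

For (b), the assignments to the first $p-1$ variables divide the table into intervals. Every $x$-edge lies inside one interval, and each interval contains $2^{n-p}$ such edges. At most $\sw_\pi(f)$ of the intervals are non-constant. The last claim is the case $p=n$ for an optimal order.
\end{proof}

The bound $\mu(f)\le \sw(f)$ has a converse once restrictions are taken into account. Given a function $F$ on $X$, set $F_n:=F$. For $m=n,\ldots,1$, choose one of the $m$ variables of $F_m$, say $z_m$, such that $e(F_m,z_m)=\mu(F_m)$, and obtain $F_{m-1}$ from $F_m$ by fixing $z_m$ to $0$. Call $\sigma=(z_1,\ldots,z_n)$ a \emph{greedy order} for~$F$.

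\begin{observation}\label{obs:greedy}
Every greedy order $\sigma$ for $F$ satisfies
\[\sw_\sigma(F)\le 2\sum_{m=1}^n\mu(F_m)\le 2n\,\sw(F).\]
\end{observation}
\begin{proof}
The table of $F_m$ with respect to $(z_1,\ldots,z_m)$ has the form $u_0,v_0,u_1,v_1,\ldots$, where $u_0,u_1,\ldots$ is the table of $F_{m-1}$ with respect to $(z_1,\ldots,z_{m-1})$. Inserting $v_j$ directly after $u_j$ adds no switch if $v_j=u_j$, and at most two otherwise. The second case occurs $e(F_m,z_m)=\mu(F_m)$ times. As $F_0$ has no switches, the first inequality follows by induction. The second holds because $\mu(F_m)\le\sw(F_m)\le\sw(F)$ by Observation~\ref{obs:basic}.
\end{proof}

\subsection{The Worst Case}

The central step is to show that every disjunction has a variable with few cut edges.

\begin{proposition}\label{prop:upper}
If $F=f_1\lor\dots\lor f_k$ and $\sw(f_i)\le s_i$ for all $i\in[k]$, then $\mu(F)\le 2M(n)$.
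\end{proposition}
\begin{proof}
Let $\delta:=\mu(F)/2^n\le 1/2$. There is nothing to show if $\delta=0$, so let $\delta>0$. For each $i$, fix an order in which $f_i$ has at most $s_i$ switches, and let $p_i(x)$ be the position of $x$ in it. Let $E_i$ be the set of assignments that satisfy $f_i$ but none of $f_1,\ldots,f_{i-1}$. These sets partition the models of $F$.

Consider an $x$-edge cut by $F$. One of its ends lies in some $E_i$. The other end satisfies none of the inputs, so the edge is also cut by $f_i$. Since every assignment lies on exactly one $x$-edge, Observation~\ref{obs:basic}(b) gives
\[\delta 2^n\le e(F,x)\le\sum_{i=1}^k\min\big\{|E_i|,\ s_i2^{n-p_i(x)}\big\}.\]
Divide by $\delta2^n$. If a sum of non-negative numbers is at least $1$, it remains so when every summand is capped at $1$. With the \emph{weights} $q_i:=\min\{1,|E_i|/(\delta2^n)\}$, it follows that
\[1\le\sum_{i=1}^k\min\big\{q_i,\ s_i2^{-p_i(x)}/\delta\big\}\qquad\text{for all }x\in X.\]
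Each $p_i$ is a bijection from $X$ to $[n]$, so summing over $x$ yields
\begin{equation}\label{eq:sum}
n\le\sum_{p=1}^n\sum_{i=1}^k\min\big\{q_i,\ s_i2^{-p}/\delta\big\}.
\end{equation}
Moreover, $\sum_i q_i\le1/\delta$ because the $E_i$ are disjoint.

Next, construct a partition of $[k]$, where the weight of a group is the sum of the weights of its members. Start with singletons. As long as there are more than two groups and some two of them have total weight at most $1$, merge these two. Let $\mathcal P=\{G_1,\ldots,G_r\}$ be the result. Then $r\ge2$ and every group has weight at most $1$. If $r>2$, any two groups have total weight more than~$1$, so averaging over all pairs gives $r/2<\sum_iq_i\le1/\delta$. Hence $r\le2/\delta$, which is also true if $r=2$.

For every group $G_j$ and every $p$,
\[\sum_{i\in G_j}\min\big\{q_i,\ s_i2^{-p}/\delta\big\}\le\min\big\{1,\ t_j2^{-p}/\delta\big\}.\]
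Any real number $R\ge1$ can be written as $2^{h+\theta}$ with an integer $h\ge0$ and $0\le\theta<1$, and then
\[\sum_{p\ge1}\min\{1,R2^{-p}\}=h+2^\theta\le h+\theta+1=\log(2R).\]
Applying this with $R=t_j/\delta$ turns~\eqref{eq:sum} into $n\le\sum_{j=1}^r\log(2t_j/\delta)$. Thus $\varepsilon:=\delta/2$ satisfies both conditions on the right of~\eqref{eq:char}, and $\mu(F)=2\varepsilon2^n\le2M_{\mathcal P}(n)\le 2M(n)$.
\end{proof}

For the lower bound, each group of an optimal partition receives its own block of variables.

\begin{proposition}\label{prop:lower}
If $s_1,\ldots,s_k\ge2$, there are functions $f_1,\ldots,f_k$ on $X$ with $\sw(f_i)\le s_i$ whose disjunction $F$ satisfies $\mu(F)\ge M(n)/24$.
\end{proposition}
\begin{proof}
Let $\mathcal P=\{G_1,\ldots,G_r\}$ attain $M(n)$. Put $\varepsilon:=M(n)/2^n$ and $w_j:=\lceil\log(t_j/\varepsilon)\rceil$. By~\eqref{eq:char}, $\varepsilon\le1/r$ and $\sum_jw_j\ge n$. Distribute the variables to blocks $X_1,\ldots,X_r$ of sizes $n_j\le w_j$ by filling the blocks one after the other. With at most one exception, every block is then empty or \emph{full}, meaning that $n_j=w_j$.

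If $X_j$ is empty, let $f_i$ be constant $0$ for all $i\in G_j$, and put $U_j:=\emptyset$ and $\rho_j:=0$. Otherwise, let
\[u_j:=\lceil\varepsilon2^{n_j}/6\rceil\qquad\text{and}\qquad c_j:=\sum_{i\in G_j}\lfloor s_i/2\rfloor.\]
Since all $s_i\ge2$, one has $t_j/3\le c_j\le t_j/2$. From $2^{n_j}<2t_j/\varepsilon$ it follows that $\varepsilon2^{n_j}/6<t_j/3$, and hence $u_j\le c_j$. Also $u_j\le2^{n_j-1}$, because $\varepsilon/6\le1/2$. So one can choose a set $U_j$ of $u_j$ assignments to $X_j$, each with an even number of ones, and share it among the $i\in G_j$ such that $i$ gets at most $\lfloor s_i/2\rfloor$ elements. Let $f_i$ be true if and only if the assignment to $X_j$ is one of the elements given to~$i$. In an order starting with $X_j$, the models of $f_i$ form at most $\lfloor s_i/2\rfloor$ intervals, so $\sw(f_i)\le s_i$.

For a non-empty block, the density $\rho_j:=u_j/2^{n_j}$ lies between $\varepsilon/6$ and $1/2$. For a full block, $2^{n_j}\ge t_j/\varepsilon$ and $u_j\le t_j/2$ give $\rho_j\le\varepsilon/2\le1/(2r)$. Therefore
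\[\prod_{\ell=1}^r(1-\rho_\ell)\ge\frac12\Big(1-\frac1{2r}\Big)^r\ge\frac14 .\]

Now let $x\in X_j$. Consider the assignments whose part on $X_j$ is in $U_j$ and whose part on $X_\ell$ is outside $U_\ell$ for all $\ell\ne j$. Their number is
\[2^n\rho_j\prod_{\ell\ne j}(1-\rho_\ell)\ge\frac{\varepsilon2^n}{24}.\]
Each of them is a model of $F$. Flipping $x$ makes the number of ones on $X_j$ odd, and so gives a non-model. Hence $e(F,x)\ge M(n)/24$ for every variable $x$.
\end{proof}

Together, the two propositions determine the worst case.

\begin{theorem}\label{thm:main}
For all $n\ge1$, $k\ge2$ and $s_1,\ldots,s_k\ge2$, the worst-case number $W(n)$ of switches needed for a disjunction, or for a conjunction, of $k$ switch-lists in $n$ variables with at most $s_1,\ldots,s_k$ switches satisfies
\[\frac{M(n)}{24}\le W(n)\le14\,M(n).\]
The upper bound is achieved by every greedy order, and it also holds if some $s_i$ equal $1$.
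\end{theorem}
\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower} and Observation~\ref{obs:basic}(b).

For the upper bound, let $\sigma$ be a greedy order for $F=f_1\lor\dots\lor f_k$. By Observation~\ref{obs:basic}(a), each $F_m$ is a disjunction of $k$ functions in $m$ variables with at most $s_1,\ldots,s_k$ switches. So $\mu(F_m)\le2M(m)$ by Proposition~\ref{prop:upper}. Since $r\ge2$, both terms in the definition of $M_{\mathcal P}(m)$ grow by a factor of at least $\sqrt2$ when $m$ increases by one. Thus $M(m)\le2^{-(n-m)/2}M(n)$, and Observation~\ref{obs:greedy} gives
\[\sw_\sigma(F)\le4\sum_{m=1}^nM(m)\le\frac{4M(n)}{1-2^{-1/2}}\le14\,M(n).\qedhere\]
\end{proof}

The formulas of the introduction are obtained by evaluating $M(n)$.

\begin{corollary}\label{cor}
Let $k\ge 2$ and $s_1,\ldots,s_k\ge2$, and put $s:=(s_1\cdots s_k)^{1/k}$. The following hold with absolute constants.
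\begin{enumerate}
\item[(a)] If $k=2$, then $W(n)=\Theta(\min\{2^n,\ \sqrt{s_1s_2}\,2^{n/2}\})$.
\item[(b)] If $n\ge k\log(ks)$, then $W(n)=\Theta(s\,2^{n(1-1/k)})$.
\item[(c)] If all $s_i$ equal $s$ and $n\le k\log(ks)$, then $W(n)=\Theta(2^n\min\{1,\ \log(ks)/n\})$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a) there is only one partition. For the other parts, let $\varepsilon:=M(n)/2^n$, and let $t_1,\ldots,t_r$ belong to a partition attaining $M(n)$.

In (b), the hypothesis says that $s2^{-n/k}\le1/k$, so the partition into singletons shows $\varepsilon\ge s2^{-n/k}$. Conversely, all numbers $s_i/\varepsilon$ are at least $2$, and a sum of such numbers is at most their product. So~\eqref{eq:char} gives $2^n\le\prod_j(t_j/\varepsilon)\le(s/\varepsilon)^k$, that is, $\varepsilon\le s2^{-n/k}$.

In (c), let $L:=\log(ks)$ and $y:=r\varepsilon\le1$. By~\eqref{eq:char} and concavity of the logarithm, $n\le r\log(ks/y)$. Since $ks\ge4$, the function $y\mapsto y\log(ks/y)$ is increasing on $(0,1]$, and hence $\varepsilon n\le y\log(ks/y)\le L$. So $\varepsilon\le\min\{1,L/n\}$. Conversely, let $r':=\max\{2,\lceil n/L\rceil\}\le k$, and split $[k]$ into $r'$ groups of size at least $\lfloor k/r'\rfloor\ge k/(2r')$. As $2^{-n/r'}\ge1/(ks)$, this partition shows $\varepsilon\ge1/(2r')\ge\frac14\min\{1,L/n\}$.
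\end{proof}

\begin{remark}\label{rem:one}
The condition $s_i\ge2$ cannot be dropped from the lower bound. A function with at most one switch is monotone increasing or decreasing. So any disjunction $F$ of such functions, and each of its restrictions, is the disjunction of one increasing and one decreasing function. Every monotone $g$ in $m$ variables satisfies $\sum_xe(g,x)\le\sqrt m\,2^{m-1}$, see~\cite[Chapter~2]{ODonnell14}. Hence $\mu(F_m)\le2^m/\sqrt m$, and $\sw(F)=O(2^n/\sqrt n)$ by Observation~\ref{obs:greedy}. In contrast, $M(n)=2^{n-1}$ for $k\ge2^n$.
\end{remark}

\subsection{Prescribed Input Orders}

Let $\pi_1,\pi_2$ be orders of $X$. Their \emph{crossing number} $d(\pi_1,\pi_2)$ is the largest $d$ for which there are disjoint sets $A,B\subseteq X$ of size $d$ such that all of $A$ precedes all of $B$ in $\pi_1$, and all of $B$ precedes all of $A$ in $\pi_2$. It is $0$ for equal orders and $n/2$ for the orders used in~\cite{Mengel22}.

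\begin{proposition}\label{prop:cross}
Let $d=d(\pi_1,\pi_2)$.
\begin{enumerate}
\item[(a)] If $\sw_{\pi_i}(f_i)\le s_i$ for $i=1,2$, then $f_1\lor f_2$ has at most $2n(s_1+s_2)2^d$ switches in every greedy order.
\item[(b)] There are $f_1,f_2$ with $\sw_{\pi_i}(f_i)\le1$ for $i=1,2$ and $\sw(f_1\lor f_2)\ge2^d-1$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), let $F=f_1\lor f_2$ and consider the two orders induced on the $m$ variables of $F_m$. Some variable $x$ has position at least $m-d$ in both. This is clear if $m\le d$. Otherwise, let $B$ consist of the last $d+1$ variables of the first order and $A$ of the last $d+1$ variables of the second. If $A$ and $B$ were disjoint, they would show $d(\pi_1,\pi_2)\ge d+1$, so one can take $x\in A\cap B$. An edge cut by $F_m$ is cut by the corresponding restriction of $f_1$ or of $f_2$. Hence $\mu(F_m)\le e(F_m,x)\le(s_1+s_2)2^d$ by Observation~\ref{obs:basic}, and the claim follows from Observation~\ref{obs:greedy}.

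For (b), assume $d\ge1$ and let $A,B$ witness the crossing number. Let $f_1$ be false before, and true from, the assignment that is $1$ exactly on $A$, in the table with respect to $\pi_1$. Define $f_2$ in the same way from $B$ and $\pi_2$. Both functions have one switch. Now fix all variables outside $A\cup B$ to $0$. As $A$ precedes $B$ in $\pi_1$, this turns $f_1$ into $\bigwedge_{x\in A}x$. Likewise, $f_2$ becomes $\bigwedge_{x\in B}x$. The disjunction of these two terms cuts exactly $2^d-1$ of the $x$-edges for every $x\in A\cup B$, so Observation~\ref{obs:basic} gives the bound.
\end{proof}

It remains to turn the upper bounds into algorithms.

\begin{proposition}\label{prop:algo}
Fix $k$. Given switch-lists of $f_1,\ldots,f_k$, a greedy order $\sigma$ for $F=f_1\lor\dots\lor f_k$ can be computed in polynomial time. The switch-list of $F$ with respect to $\sigma$ can be computed in time polynomial in the input size and $\sw_\sigma(F)$.
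\end{proposition}
\begin{proof}
A \emph{subcube} is the set of all extensions of a partial assignment. Every interval of a table splits into at most $2n$ dyadic intervals, which are subcubes. So from a list with $s_i$ switches one obtains a partition of all assignments into at most $2n(s_i+1)$ subcubes on which $f_i$ is constant. Intersecting the $k$ partitions gives a partition into polynomially many subcubes, each labeled with the value of $F$ on it. Such a partition for any restriction of $F$ is obtained by discarding the subcubes that contradict the fixed values and deleting the fixed variables from the others.

In particular, it can be tested in polynomial time whether a restriction $g$ is constant. Moreover, $e(g,x)$ is the sum of $|C\cap C'|$ over all differently labeled subcubes $C$ and $C'$ from the partitions for $g|_{x=0}$ and $g|_{x=1}$, respectively. So all numbers $e(F_m,x)$, and with them $\sigma$, can be computed in polynomial time.

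To list the switches, traverse the binary tree of assignments to prefixes of $\sigma$ from left to right, and expand a node only if its restriction of $F$ is non-constant. The expanded nodes on one level correspond to disjoint non-constant intervals of the table, so at most $n\sw_\sigma(F)$ nodes are expanded in total. The leaves reached divide the table into constant intervals, from which the switches are read off.
\end{proof}

\begin{theorem}\label{thm:orders}
Let $\Pi$ be a family of pairs of orders, where the two orders of each pair are on the same variables. The following are equivalent.
\begin{enumerate}
\item[(i)] Two switch-lists whose orders form a pair in $\Pi$ can be disjoined in polynomial time, with free choice of the output order.
\item[(ii)] The same holds for conjunction.
\item[(iii)] There is a constant $c$ such that $d(\pi_1,\pi_2)\le c\log n$ for all $n$ and all pairs $(\pi_1,\pi_2)\in\Pi$ on $n$ variables.
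\end{enumerate}
For arbitrary input orders, a switch-list of the disjunction or conjunction of two switch-lists can be computed in time polynomial in the input size and the size of a smallest possible output.
\end{theorem}
\begin{proof}
Negating inputs and output shows that (i) and (ii) are equivalent. Propositions~\ref{prop:cross}(a) and~\ref{prop:algo} show that (iii) implies (i). If (i) holds, apply the algorithm to the functions of Proposition~\ref{prop:cross}(b). Its output has at least $2^{d(\pi_1,\pi_2)}-1$ switches, so this number is bounded by a fixed polynomial in $n$. Since the crossing number is $0$ for $n=1$, this gives (iii). The last claim follows from Proposition~\ref{prop:algo} and the bound $\sw_\sigma(F)\le2n\sw(F)$ of Observation~\ref{obs:greedy}.
\end{proof}

\begin{remark}
As in~\cite{Mengel22}, the all-zero assignment can be used to make the hard inputs depend on all variables. If an input has an even number of models, flip its value on this assignment. It then has an odd number of models and therefore depends on every variable. The all-zero assignment comes first in every order, so each input gains at most one switch and the result loses at most one. In particular, Theorem~\ref{thm:orders} remains true for inputs that depend on all variables.
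\end{remark}

\section{Conclusion}

The worst-case cost of disjoining or conjoining switch-lists has been determined up to an absolute constant, for any number of inputs that are each allowed at least two switches. For two inputs, a superlogarithmic crossing number is the only property of the orders that rules out a polynomial-time algorithm, and on individual instances the only obstacle is the size of the output.

The bounds also apply to the compilation of CNFs into switch-lists, which is discussed in~\cite{Cepek22,Mengel22}. A clause has at most two switches when its variables come first. Conversely, for $s_i=2$ the functions of Proposition~\ref{prop:lower} are terms or constant $0$, so their negations are clauses or constant $1$. Corollary~\ref{cor} with $s=2$ thus gives the worst-case number of switches for CNFs with $n$ variables and at most $k\ge2$ clauses, whatever compilation method is used.

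Two questions remain open. One is to find the best constants in Theorem~\ref{thm:main}. The other is to find the right formula when many inputs are limited to a single switch, where by Remark~\ref{rem:one} the behavior is different.

\end{document}
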